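# Saturating Induction by Reflection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reflection replaces the induction scheme by finitely many first-order axioms, which can be given to an unmodified theorem prover. In general a superposition prover must then also perform inferences among these axioms. Such inferences can be omitted if the axioms are saturated.

We show that every consistent, recursively enumerable theory over a finite one-sorted signature that has no finite models has a finite conservative extension saturated under superposition with selection and a lexicographic path order. Equality is built in, and saturation survives when the Skolem symbols of a goal are inserted at a fixed place in the precedence. For theories that prove their universe Dedekind-infinite, we determine when saturation can be witnessed by finite certificates based on ordering constraints. This is possible exactly when transfinite induction below the small Veblen ordinal proves some enumeration of the theory consistent. Peano Arithmetic meets this condition and ZFC does not. The same ordinal measures how much longer refutations can become when inferences among certified axioms are omitted.

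## 1 Introduction

First-order provers take finite inputs, whereas induction is an infinite scheme. One remedy is to add induction rules to the calculus; Hetzl and Vierling [15] analyse the strength of such systems. Schoisswohl and Kovács [23] instead change the input. They add a satisfaction predicate and state induction as a single axiom. Finite conservative extensions of this kind exist for all recursively enumerable (r.e.) theories without finite models, by theorems of Kleene [17] and of Craig and Vaught [8]; see also [19].

The experiments in [23] show that saturation-based provers struggle with the reflective axioms even when no induction is needed. Its authors point to the larger search space and to the term order, and ask which search strategies could help. An obvious strategy is never to combine axioms with each other. For unrestricted resolution this *set-of-support* strategy is complete whenever the axioms are satisfiable [27]. For superposition it is not: the axioms $f(a,b)\approx a$ and $a\approx b$ contradict $f(x,x)\not\approx x$, but no inference applies to this goal [26]. The strategy is complete if the axioms are *saturated* [2]. We therefore ask whether full induction has an axiomatisation that is both finite and saturated, and more generally which theories do.

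Finite saturation has mainly been used to obtain decision procedures [1] and explicit models [16]. The closest general result we know is that computable algebras have finite convergent specifications with hidden functions [3]. It concerns ground equations, rather than all first-order consequences of an undecidable theory. Dowek [10] asks how proof search can exploit the consistency of a theory, and Dowek and Werner [11] present arithmetic by rewrite rules in deduction modulo. The use of redundancy as an induction principle comes from proof by consistency and rewriting induction [7, 13, 22]. We extend that idea to arbitrary first-order proofs by transfinite induction. To handle equality and unknown Skolem symbols, we combine it with the indiscernibles of Ehrenfeucht and Mostowski [12].

Our contributions concern superposition with selection and a lexicographic path order (LPO), and theories over finite one-sorted signatures.

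- We translate first-order proofs by induction along the LPO into finitely many clauses whose inferences have redundancy certificates (Section 3).
- We give every consistent r.e. theory without finite models a finite saturated conservative extension (Section 4).
- Among the consistent r.e. theories that prove Dedekind-infinity, we characterise those for which the extension can be certified. They include Peano Arithmetic, $\mathsf{PA}$ (Sections 5.1 and 5.2).
- We determine the worst-case cost of omitting inferences among certified axioms (Section 5.3).

These results say what is possible in the calculus. We do not claim that the constructed sets are small, or that the simplification rules of current provers recognise them as saturated.

## 2 Preliminaries

We use multi-sorted first-order logic with equality $\approx$ over finite signatures. Free variables are read universally. The theory $\mathcal T$ to be extended has one sort $\sigma$. A *conservative extension* may have more sorts and symbols, but has exactly the consequences of $\mathcal T$ in the language of $\mathcal T$.

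**Order.** An atom $P(\bar t)$ is treated as an equation $P(\bar t)\approx\top$ in an extra sort without variables. We fix a total precedence $>$ on all symbols, with $\top$ least. For ground $s=f(\bar s)$ and $t=g(\bar t)$, the LPO has $s\succ t$ iff

- $s_i\succeq t$ for some $i$, or
- $s\succ t_j$ for all $j$, and either $f>g$, or $f=g$ and $\bar s\succ_{\rm lex}\bar t$.

The literals $s\approx t$ and $s\not\approx t$ are compared as the multisets $\{s,t\}$ and $\{s,s,t,t\}$. Clauses are compared as multisets of literals. A *goal extension* of a signature adds finitely many function symbols with values in $\sigma$, directly above the greatest old function symbol.

**Superposition.** The ground rules of the calculus [2] are superposition, equality resolution and equality factoring:
$$
\frac{D\vee l\approx r\qquad C\vee s[l]\bowtie t}{D\vee C\vee s[r]\bowtie t}\qquad
\frac{C\vee s\not\approx s}{C}\qquad
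\frac{C\vee s\approx t'\vee s\approx t}{C\vee t\not\approx t'\vee s\approx t'}
$$
Here $\bowtie$ is $\approx$ or $\not\approx$, and $l\succ r$ and $s\succ t$. The rightmost premise is the *main premise*, and the other premise must be smaller than it. Negative literals may be selected. The last displayed literal of each premise must be selected or, if nothing is selected in that premise, maximal. Positive literals in the first rule must be strictly maximal.

The non-ground rules use most general unifiers and do not rewrite at variable positions. We drop literals $\top\not\approx\top$, so that resolution is a case of superposition.

**Definition 1 (Saturation).** A ground inference is *redundant* in $N$ if its conclusion follows from ground instances of $N$ that are smaller than its main premise. The set $N$ is *saturated* if, over every goal extension, all ground instances of its inferences that meet the side conditions are redundant.

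Bachmair and Ganzinger [2] prove that a clause set without the empty clause is satisfiable if it meets this condition over its own signature.

A refutation of $N\cup G$ is *supported* if none of its inferences has all its premises in $N$. We select nothing in clauses outside $N$. If $N$ is saturated, $G$ is a clause set over a goal extension, and $N\cup G$ is unsatisfiable, then a supported refutation exists. To see this, close $N\cup G$ under inferences with a premise outside $N$ and apply the theorem of [2] to the closure.

**Certificates.** Definition 1 speaks about infinitely many instances. For a finitely checkable version, let $\mathsf{Ord}$ be the following universal theory of ground terms and atoms.

- **(O1)** All symbols are injective, and terms with different top symbols are different.
- **(O2)** $\succ$ is a strict linear order, and $f(\bar x)\succ x_i$.
- **(O3)** The defining equivalence of the LPO holds for each pair of top symbols.
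- **(O4)** $f(\bar x)\succ y$, whenever $f$ exceeds every symbol that can occur in a term of the sort of $y$ in any goal extension.

Monotonicity of $\succ$ follows from (O2) and (O3). Comparisons of clauses are Boolean combinations of comparisons of terms.

**Definition 2 (Certificate).** A *certificate* for a non-ground inference from $N$ consists of

1. finite sets $\Gamma_1,\dots,\Gamma_m$ of instances of $N$, each of which entails the conclusion when variables are read as constants;
2. a proof in $\mathsf{Ord}$ that, under the side conditions, all members of some $\Gamma_i$ are smaller than the main premise.

The unifier is applied throughout. A set is *certified* if all its inferences have certificates.

This is a clausal analogue of joinability tests with ordering constraints [6]. Certified sets are saturated, because $\mathsf{Ord}$ holds in every goal extension. For each finite certified set, $\mathsf{PA}$ proves this.

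**Arithmetic.** An *enumeration* of $\mathcal T$ is a $\Sigma_1$ formula $\tau$ that defines its axioms and implies "$x$ is a sentence". The $\Pi_1$ sentence $\mathrm{Con}(\tau)$ states consistency. The $\Pi_1$ sentence $\mathrm{Inf}(\tau)$ states consistency together with all sentences "there are at least $n$ elements". Herbrand's theorem, the finite Ramsey theorem, the MRDP theorem and the arithmetised completeness theorem are available in $\mathsf{PA}$ [14].

Let $\Lambda=\theta\Omega^\omega$ be the small Veblen ordinal in its standard notation system. Let $\mathsf V$ be $\mathsf{PA}$ with the scheme of transfinite induction up to each $\alpha<\Lambda$. Let $\mathsf W$ be $\mathsf{ACA}_0$ with $\Pi^1_2$ bar induction. We use the following known facts.

- **(F1)** Each $\alpha<\Lambda$ embeds into the LPO of some finite signature, provably in $\mathsf{PA}$. This is the usual correspondence between LPOs and notations built from the finitary fixed-point-free Veblen functions [9, 18].
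- **(F2)** $\mathsf W$ proves arithmetical transfinite recursion [25, VII.2]. For each finite signature it proves Kruskal's theorem for terms, and hence that the LPO is a well-order [21].
- **(F3)** Every $\Pi^0_2$ theorem of $\mathsf W$ is a theorem of $\mathsf V$. This is the ordinal analysis of [21] in its standard conservation form [20].

## 3 Proofs as redundancy

We first describe clause sets in which few inferences are possible. We then show that a proof by induction about such a set can be turned into further clauses without destroying saturation.

### 3.1 Scripts

Some function symbols are declared *constructors*, including a constant of each sort. Constructor terms may contain variables. Each sort has a binary predicate $\sqsupset$, which will mirror $\succ$.

**Definition 3 (Script).** A *script* is a finite set of clauses of the following kinds.

- **Order clauses.** For each sort there is the clause $x\sqsupset y\vee y\sqsupset x\vee x\approx y$.
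- **Definitions.** These have the form $f(\bar t)\approx r\vee D$, where $f$ is a function or predicate symbol other than a constructor or $\sqsupset$, and $\bar t$ are constructor terms. $\mathsf{Ord}$ must prove the *head* $f(\bar t)$ greater than $r$ and than every term and atom of $D$.
- **Lemmas.** These have exactly one selected literal, which we underline. It is $\neg P(\bar t)$ or $s\not\approx t$, with constructor terms $\bar t,s,t$.

Nothing is selected in order clauses and definitions.

**Lemma 1.** *Apart from inferences with a tautological conclusion or with side conditions refuted by $\mathsf{Ord}$, a script has only these inferences:*

1. *overlaps at the root between definitions of the same function symbol;*
2. *equality resolution on the selected literal of a lemma;*
3. *resolution of a selected literal $\neg P(\bar t)$ with a definition of $P$;*
4. *resolution of a selected literal $\neg(s\sqsupset t)$ with an order clause, where the side conditions imply $s\succ t$.*

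*Proof.* A lemma takes part in inferences only as a main premise, through its selected literal. The other clauses take part only through their heads or their $\sqsupset$-atoms. None of these unifies with a non-variable constructor term, so all superpositions occur at the root. Overlapping two positive predicate literals produces $\top\approx\top$. Factoring is possible only in an order clause with $x=y$, and the conclusion then contains $x\approx x$. Finally, $s\sqsupset t$ is strictly maximal in an instance of the order clause iff $s\succ t$. ∎

### 3.2 Axiomatisation

We allow a distinguished predicate $X$ without definitions, whose meaning is left open. The theory $\mathsf B(N)$ of a script $N$ has the following axioms.

- **(B1)** The clauses of $N$.
- **(B2)** For each predicate $P$ other than $X$ and $\sqsupset$, with definitions $P(\bar t_j)\vee D_j$ in variables $\bar y_j$, its completion [5]:
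$$P(\bar x)\to\bigvee_j\exists\bar y_j\,(\bar x\approx\bar t_j\wedge\neg D_j).$$
- **(B3)** Every clause in $\approx$, $\sqsupset$ and the constructors that $\mathsf{Ord}$ proves when $\sqsupset$ is read as $\succ$.
- **(B4)** For each sort and every formula $\phi$, the induction axiom $\mathrm{Prog}(\phi)\to\phi(x)$, where $\mathrm{Prog}(\phi)$ is $\forall x\,(\forall y\,(x\sqsupset y\to\phi(y))\to\phi(x))$.

We remove quantifiers by naming, in the manner of the matrices of the $\varepsilon$-calculus. Take $\exists$ as the only quantifier. In $\exists y\,\psi$, consider the occurrences of maximal terms that contain no variable bound in this formula. Replacing them from left to right by distinct fresh variables $\bar x$ gives the *skeleton* $\exists y\,\psi_0(\bar x,y)$, considered up to renaming of variables. Each skeleton gets a new predicate $P$ as its *name*.

Put $(\exists y\,\psi)^*=P(\bar t)$, where $\bar t$ lists the replaced terms. Let $*$ fix atoms and commute with connectives. Substitution does not change skeletons, so $*$ also commutes with substitution. The definitions of the name $P$ are the clauses $P(\bar x)\vee D_j$, where the $D_j$ form a conjunctive normal form of $\neg\psi_0^*(\bar x,y)$.

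### 3.3 Simulation

**Theorem 1 (Simulation).** *Let $N$ be a script and suppose $\mathsf B(N)\vdash\phi$. By adding predicates at the top of the precedence, definitions of these predicates, and lemmas, one obtains a script $N'$ such that:*

1. *$N'\models\phi^*$;*
2. *every inference from $N'$ with a new premise has a certificate;*
3. *$\mathsf B(N')\vdash\psi^*\leftrightarrow\psi$ for all subformulas $\psi$ of $\phi$;*
4. *every model of $\mathsf B(N)$ expands to a model of $\mathsf B(N')$.*

*Proof.* We use Shoenfield's calculus [24]. Its logical axioms are the quantifier-free equality axioms and the formulas $\psi[y\mapsto t]\to\exists y\,\psi$. Its rules are tautological consequence and

- **(∃)** from $\psi\to\chi$ infer $\exists y\,\psi\to\chi$, if $y$ is not free in $\chi$.

We replace (B2) and (B4) by two more rules.

- **(Inv)** From $D_j\vee\chi(\bar t_j)$ for all definitions $P(\bar t_j)\vee D_j$ of $P$, infer $P(\bar x)\to\chi(\bar x)$. Here $P$ is as in (B2), and the variables of the definitions are renamed apart from those of $\chi$.
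- **(Desc)** From $\psi(x)\to\exists y\,(x\sqsupset y\wedge\psi(y))$ infer $\neg\psi(x)$.

Both rules are valid in $\mathsf B(N)$. The first yields (B2) when $\chi$ is the right side of (B2). The second yields (B4) when $\psi(x)$ is $\mathrm{Prog}(\phi)\wedge\neg\phi(x)$.

Fix a derivation of $\phi$. Add the names of all existential subformulas occurring in it, in order of quantifier depth, each at the top of the precedence. By (O3) and (O4), their definitions meet Definition 3. By Lemma 1, these definitions give no inference that needs further attention.

We now go through the derivation, adding lemmas so that the current script entails the translation of each line. Nothing is needed for (B1), for logical axioms, or for tautological consequences.

For the other lines we use *pads*. A pad is a fresh predicate $b$ at the top of the precedence. It has no definition and comes with the lemma $\underline{\neg b(\bar x)}$, which therefore has no inferences. Herbrand's theorem, (O3) and (O4) give the following.

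> (†) If the current script entails a clause, then finitely many of its instances entail that clause with variables read as constants. $\mathsf{Ord}$ proves these instances smaller than any clause containing a fresh pad.

**Case (Inv).** Let $C(\bar x)$ be any clause such that the current script entails all $D_j\vee C(\bar t_j)$. With a nullary pad $b$, add
$$\underline{\neg P(\bar x)}\vee C(\bar x)\vee b.$$
Its inferences have the conclusions $D_j\vee C(\bar t_j)\vee b$, and (†) certifies them. The script now entails $\neg P(\bar x)\vee C(\bar x)$. Apply this to each clause of a conjunctive normal form of $\chi^*$.

**Case (∃).** Let $(\exists y\,\psi)^*=P(\bar t)$, and let $E$ be a clause of $\chi^*$. Write $\bar x\not\approx\bar t$ for $\bigvee_i x_i\not\approx t_i$. If $D_j(\bar x,y)$ is false and $\bar x\approx\bar t$, then $\psi^*$ holds. Hence the current script entails $D_j\vee\bar x\not\approx\bar t\vee E$. The variable $y$ occurs in neither $\bar t$ nor $E$, so the previous construction applies to the clause $\bar x\not\approx\bar t\vee E$. It yields $\neg P(\bar t)\vee E$.

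**Case (Desc).** The translation of $\exists y\,(x\sqsupset y\wedge\psi(y))$ is an atom $P(x,\bar t)$, where $x$ does not occur in $\bar t$. The current script entails $\psi^*(x)\to P(x,\bar t)$. Take a nullary pad $b'$, then a unary pad $b>b'$, and add
$$
\begin{aligned}
L_1&:\quad\underline{\neg(x\sqsupset y)}\vee\neg P(y,\bar t)\vee b(x),\\
L_2&:\quad\underline{\neg P(x,\bar u)}\vee\bar u\not\approx\bar t\vee b(x)\vee b'.
\end{aligned}
$$
An inference from $L_1$ has the side condition $x\succ y$, and its conclusion contains $\neg P(y,\bar t)$. This literal follows from $L_2[x\mapsto y,\bar u\mapsto\bar t]$, $\neg b(y)$ and $\neg b'$. The greatest atom in these three clauses is $b(y)$, which is smaller than $b(x)$. They therefore form a certificate.

An inference from $L_2$ has a conclusion $D_j(x,\bar u,y)\vee\bar u\not\approx\bar t\vee b(x)\vee b'$. If this is false, then $x\sqsupset y$ and $\psi^*(y)$ hold and $b(x)$ fails. So the conclusion follows from $L_1$ and $\psi^*(y)\to P(y,\bar t)$. The latter formula is covered by (†). Moreover $L_1\prec L_2$, because after cancelling $b(x)$ the literal $b'$ exceeds the rest of $L_1$. This gives a certificate.

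The script now entails $\neg P(x,\bar t)$, and hence $\neg\psi^*(x)$.

**Case (B3).** First consider a (B3) clause of the form $C=\bigvee_{i=1}^k\neg(s_i\sqsupset t_i)$. Take a $k$-ary pad $b$ and put
$$A_i=b(t_1,\dots,t_{i-1},s_i,t_{i+1},\dots,t_k).$$
For each $i$ add $C\vee A_i$, with $\neg(s_i\sqsupset t_i)$ selected. An inference from this clause has the side condition $s_i\succ t_i$. Since $\mathsf{Ord}$ proves $C$, it proves that $t_j\succeq s_j$ for some $j$. For such a $j$, monotonicity gives
$$A_i\succ b(\bar t)\succeq A_j.$$
Let $\Gamma_j$ consist of $C\vee A_j$, $\neg A_j$ and the instance of the order clause used in the inference. Every $\Gamma_j$ entails the conclusion, and for a $j$ as above its members are smaller than $C\vee A_i$. This is a certificate, and the script now entails $C$.

Next consider a negative (B3) clause $s\not\approx t\vee C$. We use induction on the number of disequations. If $s$ and $t$ do not unify, add the clause with $s\not\approx t$ selected; it has no inferences. If they have a most general unifier $\mu$, first treat the (B3) clause $C\mu$. Then add $\underline{s\not\approx t}\vee C\vee b$, whose only inference is certified by (†).

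Finally, positive literals can be removed using the order clause. The clause $C\vee s\sqsupset t$ follows from $C\vee\neg(t\sqsupset s)$ and $C\vee s\not\approx t$. The clause $C\vee s\approx t$ follows from $C\vee\neg(s\sqsupset t)$ and $C\vee\neg(t\sqsupset s)$. These are again (B3) clauses.

This proves claims 1 and 2. Claim 3 follows by induction on $\psi$ from the definitions of the names and their completions. For claim 4, interpret names by their skeletons and pads as empty. Each added lemma is then true, since it expresses a theorem of $\mathsf B(N)$ or the emptiness of a pad. The new definitions and completions hold by construction. Induction holds for the new predicates because they are definable. ∎

## 4 Saturated reflective extension

Throughout this section, $\mathcal T$ is a consistent r.e. theory without finite models over a finite signature $\Sigma$ with the single sort $\sigma$. We fix an enumeration $\tau$, so $\mathrm{Inf}(\tau)$ is true.

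We first replace $\mathcal T$ by a finite clause set $S$. We then write a script that computes the operations of a model of $S$, and use Theorem 1 to make it entail $S$.

### 4.1 Reflection

The following is a one-sorted form of the reflective extension [23], as in the Kleene–Craig–Vaught theorem [19].

**Lemma 2.** *There is a finite clause set $S$ of sort $\sigma$, with numerals $\bar n$ and an atom $\mathrm{Tr}(x)$, such that:*

1. *$S\models\mathcal T$, and $S\models\mathrm{Tr}(\bar n)\leftrightarrow\phi$ whenever $n$ codes the $\Sigma$-sentence $\phi$;*
2. *every countably infinite model of $\mathcal T$ expands to a model of $S$;*
3. *$\mathsf{PA}\vdash\mathrm{Inf}(\tau)\to\mathrm{Inf}(S)$.*

*Proof.* Take Robinson's $\mathsf Q$ in fresh symbols. Represent each syntactic constructor (marked by a dot) by an arithmetic term that pairs a tag with its arguments, using the pairing $(x+y)^2+x+1$. Name variables by numerals. Add the following axioms, where $f$ ranges over the functions of $\Sigma$, and $P$ over its predicates and equality:
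$$
\begin{gathered}
\mathsf{val}(\mathsf{push}(e,v,x),v)\approx x,\qquad
v\not\approx v'\to\mathsf{val}(\mathsf{push}(e,v',x),v)\approx\mathsf{val}(e,v),\\
\mathsf{eval}(e,\dot{\mathsf{var}}(v))\approx\mathsf{val}(e,v),\qquad
\mathsf{eval}(e,\dot f(\bar t))\approx f(\mathsf{eval}(e,\bar t)),\\
\mathsf{Sat}(e,\dot P(\bar t))\leftrightarrow P(\mathsf{eval}(e,\bar t)),\qquad
\mathsf{Sat}(e,\dot\neg p)\leftrightarrow\neg\mathsf{Sat}(e,p),\\
\mathsf{Sat}(e,p\mathbin{\dot\vee}q)\leftrightarrow\mathsf{Sat}(e,p)\vee\mathsf{Sat}(e,q),\qquad
\mathsf{Sat}(e,\dot\exists(v,p))\leftrightarrow\exists x\,\mathsf{Sat}(\mathsf{push}(e,v,x),p).
\end{gathered}
$$
Put $\mathrm{Tr}(x)=\mathsf{Sat}(\bar 0,x)$, add $\tau(x)\to\mathrm{Tr}(x)$, and let $S$ be a Skolemised clause form.

Since $\mathsf Q$ proves distinct numerals distinct, induction on $\phi$ shows that $\mathsf{Sat}(e,\ulcorner\phi\urcorner)$ is equivalent to $\phi$ with each free $x_i$ replaced by $\mathsf{val}(e,\bar i)$. Together with the $\Sigma_1$-completeness of $\mathsf Q$, this gives claim 1.

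For claim 2, identify the universe with $\mathbb N$, and let environments code eventually zero sequences. Read every number as a term and as a formula, using a fixed default at ill-formed places. Give $\mathsf{eval}$ and $\mathsf{Sat}$ their true meanings, and let Skolem functions choose least witnesses.

For claim 3, apply the same expansion in $\mathsf{PA}$ to the model with definable satisfaction given by arithmetised completeness. This yields a definable infinite model of the universal theory $S$. Herbrand's theorem then gives $\mathrm{Inf}(S)$. ∎

### 4.2 A model on trees

A fixed clause set has no rewrite rules for the Skolem symbols of a future goal. Terms headed by such symbols behave as new elements, which the clause set can only compare by $\succ$. We therefore need a model whose operations depend only on the order of such elements.

Let $\mathbb F$ be the set of finite binary trees with leaves in $\mathbb Q\cup\{\mathsf{nil}\}$. We write $u*v$ for the tree with subtrees $u$ and $v$, and call the rational leaves *labels*. Let $\mathbb G$ be the countable group of increasing piecewise linear bijections of $\mathbb Q$ with finitely many rational breakpoints. It acts transitively on the $k$-element subsets of $\mathbb Q$, and it acts on $\mathbb F$ by relabelling. By $\mathsf{PA}(X)$ we mean $\mathsf{PA}$ with a free predicate $X$ allowed in induction.

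**Lemma 3 (Tree model).** *Let $S'$ be a clause set over a finite one-sorted signature, arithmetically definable from $X$. There is a structure $\mathfrak F$ on $\mathbb F$, arithmetically definable from $X$, for which $\mathsf{PA}(X)$ proves: if $\mathrm{Inf}(S')$, then $\mathfrak F\models S'$ and $\mathbb G$ acts on $\mathfrak F$ by automorphisms.*

*Proof.* Take a countably infinite model of $S'$. Expand it by an injective binary function whose range has infinite complement, and by a constant outside the range. Introduce constants $e_q$ for $q\in\mathbb Q$. Require them to be pairwise distinct, different from the added constant, outside the range, and order-indiscernible for atomic formulas. By the finite Ramsey theorem, every finite set of these requirements can be met in the expanded model.

Take a model of $S'$, of the universal axioms for the added function and constant, and of all the requirements. Let $M$ be its substructure generated by the $e_q$. Then $M\models S'$, and $\mathbb G$ acts on $M$ by the automorphisms $t(e_{\bar q})\mapsto t(e_{g\bar q})$. The added function and constant give an injection $\mathbb F\to M$ that commutes with $\mathbb G$.

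We next use the standard support argument for ordered atoms (see [4]). Write $\mathrm{Fix}(Y)$ for the pointwise stabiliser of $Y\subseteq\mathbb Q$. We claim that the stabiliser $H$ of any $m\in M$ equals $\mathrm{Fix}(Y)$ for some finite $Y$.

As $m$ is the value of a term, some finite $Y$ has $\mathrm{Fix}(Y)\subseteq H$. Choose one of least size, and suppose $g\in H\setminus\mathrm{Fix}(Y)$. Then $gY\ne Y$ and $\mathrm{Fix}(gY)\subseteq H$. Pick $q\in Y\setminus gY$, and let $u\in\mathrm{Fix}(Y\setminus\{q\})$ move $q$. Choose $h$ that fixes $gY\cup(Y\setminus\{q\})$ pointwise and moves $q$ in the same direction as $u$. The points $hq$ and $uq$ lie in the same interval of $\mathbb Q\setminus Y$, so some $v\in\mathrm{Fix}(Y)$ sends $hq$ to $uq$. Now $v,h\in H$ and $(vh)^{-1}u\in\mathrm{Fix}(Y)$, whence $u\in H$. Thus $\mathrm{Fix}(Y\setminus\{q\})\subseteq H$. This contradicts minimality and proves the claim.

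It follows that each orbit of $M$ contains exactly one element whose stabiliser has the form $\mathrm{Fix}(\{1,\dots,k\})$ with $k\ge0$. The same holds for $\mathbb F$. For each $k$ there are countably infinitely many such elements in $\mathbb F$, and hence also in $M$. Match them in the order of their codes, and extend the matching $\beta$ by $\beta(gw)=g\beta(w)$. Matched elements have equal stabilisers, so $\beta$ is a well-defined bijection $\mathbb F\to M$ commuting with $\mathbb G$. Transport the symbols of $S'$ along $\beta$ to obtain $\mathfrak F$.

Both models above are supplied by arithmetised completeness, through fixed defining formulas. All other steps are arithmetical, as the elements of $\mathbb G$ have finite codes. The argument can therefore be carried out in $\mathsf{PA}(X)$. ∎

We apply the lemma to the following set $S_X$. It is $S\cup\{\mathrm{Tr}(\bar n):X(n)\}$ if this set satisfies $\mathrm{Inf}$, and it is $S$ otherwise. From now on $\mathfrak F$ denotes the resulting structure. The open predicate $X$ will give conservativeness.

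For each predicate $P$ of $S$, we add to $\mathfrak F$ a function $\chi_P$ with value $\mathsf{nil}$ where $P$ holds and $\mathsf{nil}*\mathsf{nil}$ elsewhere. The functions of $S$ and the $\chi_P$ are called *operations*.

### 4.3 Signature and axiomatisation

We build a script in two steps. We maintain the following invariant: for every interpretation of $X$, the ground constructor terms, with $\sqsupset$ read as $\succ$, carry a model of the theory $\mathsf B$ of the current script. We call these models *standard*.

**(i) The data sort.** We start with a single new sort $\delta$. Its constructors are $0$, unary $\mathsf s,\mathsf L,\mathsf R$, binary $\langle\cdot,\cdot\rangle$, and the symbols of a finite ordered signature $\Omega_0$ chosen below. Above them we place the predicates $X$, $\sqsupset$ and $\in$. The script $N_0$ consists of the order clause and the definitions
$$x\in\langle x,y\rangle,\qquad x\in\langle z,y\rangle\vee\neg(x\in y).$$
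It is certified by Lemma 1, and it has standard models. No further function symbol with values in $\delta$ will be added.

**Lemma 4.** *In $\mathsf B(N_0)$ the numerals $\mathsf s^n(0)$, with definable addition and multiplication, interpret $\mathsf{PA}(X)$ together with transfinite induction along the LPO of $\Omega_0$.*

*Proof.* By (B2), $\in$ is list membership. By (B4), the members of any two lists can be collected in one list. Call an element *well-formed* if it belongs to a list in which every member is a constructor applied to members of that list. Well-formed elements are closed under the constructors. By (B4) and the subterm property, they satisfy structural induction for all formulas.

A function given by structural recursion is then definable through lists of argument–value pairs, and structural induction proves existence and uniqueness of its values. This provides the numerals, addition, multiplication and a Gödel numbering of the well-formed elements, with full induction.

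By (B3), $\sqsupset$ obeys the defining recursion of the LPO. Induction on the sum of the sizes shows that it agrees with the arithmetised LPO on well-formed elements. Now (B4) gives the required transfinite induction. ∎

We next arrange that the theory of the script proves $\mathrm{Inf}(\tau)$. If $\mathsf V\vdash\mathrm{Inf}(\tau)$, then by (F1) and Lemma 4 it suffices to choose $\Omega_0$ large enough.

Otherwise we proceed as follows. By the MRDP theorem, $\mathsf{PA}$ proves $\mathrm{Inf}(\tau)$ equivalent to the unsolvability of a finite system $\theta(\bar x)$ of equations $x_i+x_j=x_k$, $x_i\cdot x_j=x_k$ and $x_i=1$. Express $\theta$ using the formulas $\mathrm{Num},\mathrm{Add},\mathrm{Mul}$ given by Lemma 4. Apply Theorem 1 to the conjunction of these facts:

- $\mathsf s$ is injective and omits $0$;
- $\mathrm{Num}(0)$, $\mathrm{Num}(\mathsf s(x))\leftrightarrow\mathrm{Num}(x)$, and $\neg\mathrm{Num}(c(\bar x))$ for all other constructors $c$;
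- $\mathrm{Add}$ and $\mathrm{Mul}$ are functional, hold only of numerals, and are closed under their usual recursion clauses.

Since $\mathrm{Inf}(\tau)$ is true, the resulting script entails $\neg\theta^*(\bar t)$ for all ground $\bar t$. Take a pad $b$, and add $\underline{0\not\approx0}\vee C\vee b$ for each clause $C$ of $\neg\theta^*$. Every ground instance of the resulting inference is redundant, because its conclusion follows from ground instances of earlier clauses. The theory of the new script proves $\mathrm{Inf}(\tau)$, and the invariant is kept. **This is the only step of the construction that does not supply certificates.**

In either case, Lemmas 2 and 3 now show that the theory of the script proves that $\mathfrak F$ is a model of $S_X$ on which $\mathbb G$ acts by automorphisms.

We describe the operations of $\mathfrak F$ by data of sort $\delta$, using two notions.

*Tables.* Let $z$ be a binary tree with leaves in a linearly ordered set. The *row* of $z$ at $a$ is the copy of $z$, built with $\langle\cdot,\cdot\rangle$, in which a leaf becomes $\mathsf s(0)$ if it exceeds $a$, and $0$ otherwise. The *table* of $z$ is the copy of $z$ in which each leaf $a$ is replaced by the row of $z$ at $a$.

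If $z$ has $n$ leaves, its table has $n^2$ leaves, and the rows are exactly its subtrees with $n$ leaves. So the table determines the shape of $z$ and all comparisons between its leaves. If the last leaf is $\mathsf{nil}$, the table therefore determines the *pattern* of $z$. This is the tree in $\mathbb F$ obtained by replacing each leaf other than $\mathsf{nil}$ by its rank among the distinct leaves other than $\mathsf{nil}$.

*Recipes.* A recipe $p$ is a term over $0,\mathsf L,\mathsf R,\langle\cdot,\cdot\rangle$. It acts partially on trees by
$$0[w]=w,\quad\mathsf L(p)[u*v]=p[u],\quad\mathsf R(p)[u*v]=p[v],\quad\langle p,q\rangle[w]=p[w]*q[w].$$
Write $[\![\bar w]\!]$ for $w_1*(\cdots*(w_k*\mathsf{nil}))$, and let $f$ be an operation. Every $g\in\mathbb G$ that fixes the labels of $\bar w$ also fixes $f^{\mathfrak F}(\bar w)$. Hence all leaves of $f^{\mathfrak F}(\bar w)$ occur in $[\![\bar w]\!]$, and some recipe maps $[\![\bar w]\!]$ to $f^{\mathfrak F}(\bar w)$.

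Let $\omega_f(m,p)$ say that $m$ is a table determining a pattern $[\![\bar w]\!]$, and that $p$ is the recipe with least code that maps this pattern to $f^{\mathfrak F}(\bar w)$. Write $\omega_f$ with an outer existential quantifier, so that $O_f(m,p)=\omega_f^*(m,p)$ is an atom. Apply Theorem 1 to the statement that all $\omega_f$ are functional. The resulting script $N_1$ satisfies
$$N_1\models O_f(m,p)\wedge O_f(m,p')\to p\approx p',\qquad\mathsf B(N_1)\vdash O_f\leftrightarrow\omega_f.\tag{1}$$

**(ii) The sort of the theory.** We now add $\sigma$, with the constructors $\mathsf{nil}$, $\iota:\delta\to\sigma$ and $*:\sigma\times\sigma\to\sigma$. All other new function symbols have arguments and values in $\sigma$. The new symbols lie above those of $N_1$, in this increasing order:
$$\mathsf{nil},\ \iota,\ *,\ \sqsupset,\ \mathsf{Node},\ \mathsf{pair},\ \mathsf{row},\ \mathsf{tab},\ \mathsf{get},\ \text{the }\mathsf{ask}_f,\ \text{the operations},\ \text{the predicates of }S.$$
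The script $N_2$ extends $N_1$ by the order clause for $\sigma$ and the definitions below. Here $f$ ranges over the operations and $P$ over the predicates of $S$.
$$
\begin{aligned}
&\mathsf{Node}(x*y)\\
&\mathsf{pair}(\iota m,\iota n)\approx\iota\langle m,n\rangle\\[3pt]
&\mathsf{row}(x*y,a)\approx\mathsf{pair}(\mathsf{row}(x,a),\mathsf{row}(y,a))\\
&\mathsf{row}(x,a)\approx\iota\,\mathsf s(0)\vee\mathsf{Node}(x)\vee\neg(x\sqsupset a)\\
&\mathsf{row}(x,a)\approx\iota0\vee\mathsf{Node}(x)\vee x\sqsupset a\\[3pt]
&\mathsf{tab}(x*y,z)\approx\mathsf{pair}(\mathsf{tab}(x,z),\mathsf{tab}(y,z))\\
&\mathsf{tab}(x,z)\approx\mathsf{row}(z,x)\vee\mathsf{Node}(x)\\[3pt]
&\mathsf{get}(\iota0,x)\approx x\\
&\mathsf{get}(\iota\,\mathsf L(p),x*y)\approx\mathsf{get}(\iota p,x)\\
&\mathsf{get}(\iota\,\mathsf R(p),x*y)\approx\mathsf{get}(\iota p,y)\\
&\mathsf{get}(\iota\langle p,q\rangle,x)\approx\mathsf{get}(\iota p,x)*\mathsf{get}(\iota q,x)\\[3pt]
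&\mathsf{ask}_f(\iota m)\approx\iota p\vee\neg O_f(m,p)\\
&f(\bar x)\approx\mathsf{get}\big(\mathsf{ask}_f(\mathsf{tab}([\![\bar x]\!],[\![\bar x]\!])),[\![\bar x]\!]\big)\\
&P(\bar x)\vee\chi_P(\bar x)\not\approx\mathsf{nil}
\end{aligned}
$$
Thus an operation computes the table of its arguments, looks up a recipe, and applies it.

**Lemma 5.** *$N_2$ is a script with standard models, and all its inferences with a premise outside $N_1$ have certificates.*

*Proof.* The order conditions on the heads follow from (O2) and (O3), except for the variable $p$ in the definition of $\mathsf{ask}_f$. That variable has sort $\delta$, so (O4) applies.

No old lemma selects a new predicate. By Lemma 1, only root overlaps between the new function definitions remain.

- An overlap of the first clause for $\mathsf{row}$ or $\mathsf{tab}$ with a later one has $\mathsf{Node}(x*y)$ in its conclusion. This unit is an instance of $N_2$ smaller than the main premise.
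- An overlap of the last two clauses for $\mathsf{row}$ has complementary literals in its conclusion.
- Different clauses for $\mathsf{get}$ do not overlap.
- The self-overlap of $\mathsf{ask}_f$ has the conclusion $\iota p\approx\iota p'\vee\neg O_f(m,p)\vee\neg O_f(m,p')$. By (1), it follows from finitely many instances of $N_1$. These are smaller than the main premise by (O3) and (O4).
- Every other self-overlap has a literal $r\approx r$ in its conclusion.

To extend a standard model of $\mathsf B(N_1)$, let $\sigma$ consist of its ground constructor terms. Interpret $\mathsf{Node}$ by its completion. Interpret the functions by the displayed recursions, with value $\mathsf{nil}$ where no clause applies; by (1), $\mathsf{ask}_f$ is well-defined. Finally, interpret the predicates of $S$ by their completions. Axiom (B4) holds because the LPO is well-founded. ∎

### 4.4 Consistency and conservativeness

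**Lemma 6.** *For every clause $C$ over the signature of $S$, the theory $\mathsf B(N_2)$ proves that $\mathfrak F\models C$ implies $C$. In particular, $\mathsf B(N_2)\vdash S$.*

*Proof.* We argue in $\mathsf B(N_2)$. Call $x$ a *leaf* if $\neg\mathsf{Node}(x)$. By (B2) and (B3), $\mathsf{nil}$ is a leaf, and every element that is not a leaf is uniquely of the form $u*v$. By (B4), structural induction holds for all formulas.

Finite sequences can be coded. Entry $i$ of $x$ is $\mathsf{get}(\iota\,\mathsf R^i(\mathsf L(0)),x)$, the constructor $*$ prepends an entry, and $\iota$ embeds the data sort. Structural recursion is therefore available as in Lemma 4, and each element is a finite tree over leaves that are linearly ordered by $\sqsupset$.

Fix values for the variables of $C$. Let $a_1\sqsubset\dots\sqsubset a_n$ be their leaves other than $\mathsf{nil}$. Let $U$ be the class of trees with leaves among $\mathsf{nil},a_1,\dots,a_n$. Replacing each $a_i$ by $i$ defines an injection $h:U\to\mathbb F$. It suffices to show that $U$ is closed under the operations and that $h$ embeds it into $\mathfrak F$.

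Let $f$ be an operation, let $\bar x$ lie in $U$, and put $z=[\![\bar x]\!]$. By structural induction, $\mathsf{tab}(z,z)=\iota m$, where $m$ is the table of $z$. Let $w=[\![\bar w]\!]$ be the pattern of $z$. The trees $w$ and $h(z)$ differ by an increasing relabelling, so $h(z)=gw$ for some $g\in\mathbb G$. By (1), $\mathsf{ask}_f(\iota m)=\iota p$ for a recipe $p$ with $p[w]=f^{\mathfrak F}(\bar w)$.

Induction on a recipe $q$ shows the following. Whenever $z'\in U$, $h(z')=gw'$ and $q[w']$ is defined, the element $\mathsf{get}(\iota q,z')$ lies in $U$ and has image $g(q[w'])$ under $h$. Hence $f(\bar x)\in U$, and
$$h(f(\bar x))=g\,f^{\mathfrak F}(\bar w)=f^{\mathfrak F}(g\bar w)=f^{\mathfrak F}(h\bar x).$$
By (B2), $P(\bar x)$ is equivalent to $\chi_P(\bar x)\approx\mathsf{nil}$. So $h$ also preserves and reflects the predicates of $S$. ∎

**Theorem 2 (Saturated extension).** *Let $\mathcal T$ be a consistent r.e. theory over a finite one-sorted signature, without finite models. Then $\mathcal T$ has a finite conservative extension $N$ that is saturated for a suitable LPO and selection. If $\mathsf V\vdash\mathrm{Inf}(\tau)$ for some enumeration $\tau$ of $\mathcal T$, then $N$ can be chosen certified.*

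*Proof.* By Lemma 6 we may apply Theorem 1 to $N_2$ and the conjunction of the clauses of $S$. Let $N$ be the result. The conjunction is quantifier-free, so $*$ leaves it unchanged. Hence $N\models S$, and therefore $N\models\mathcal T$.

Every inference was shown to be certified or redundant at the step where its last premise was added. Later steps and goal extensions add no terms of sort $\delta$. The predicates added in the final step exceed all function symbols, including those of a goal extension. Thus every use of (O4) remains valid, and so does the redundancy argument for the one uncertified step. So $N$ is saturated. If $\mathsf V\vdash\mathrm{Inf}(\tau)$, that step is not used, and $N$ is certified.

For conservativeness, suppose $\mathcal T\not\models\phi$, and let $n$ code $\neg\phi$. The theory $\mathcal T+\neg\phi$ has a countably infinite model. By Lemma 2, so does $S\cup\{\mathrm{Tr}(\bar n)\}$. Take a standard model of $\mathsf B(N_2)$ with $X=\{\mathsf s^n(0)\}$. In this model $S_X=S\cup\{\mathrm{Tr}(\bar n)\}$. By Lemma 6 the model satisfies these clauses, and hence $\neg\phi$. By Theorem 1 it expands to a model of $N$. Thus $N\not\models\phi$. ∎

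Consequently, $\mathcal T\models\phi$ iff $N$ and the Skolemised clauses of $\neg\phi$ have a supported refutation. This holds whether or not $N$ is certified.

## 5 Induction by saturation

### 5.1 The limit of certification

We now show that the theory $\mathsf V$ in Theorem 2 is the right one. The upper bound applies to every way of establishing saturation that $\mathsf V$ can verify.

**Lemma 7.** *For each finite signature and precedence, $\mathsf W$ proves the completeness theorem of [2] for all clause sets over that signature. Hence, if $N$ is finite, does not contain the empty clause, and is provably saturated in $\mathsf V$, then $\mathsf V\vdash\mathrm{Con}(N)$.*

*Proof.* By (F2), $\mathsf W$ proves that the LPO is a well-order. Already $\mathsf{ACA}_0$ transfers this to the two multiset extensions that order literals and clauses.

The proof in [2] constructs a ground rewrite system by recursion along the clause order. Whether a clause contributes a rule depends on its form, on truth in the congruence generated by the earlier rules (with or without the candidate rule), and on irreducibility by the earlier rules. These conditions are arithmetical in the clause set and the earlier rules. So the system exists by arithmetical transfinite recursion.

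The rest of that proof establishes confluence and excludes a least false ground instance. Both are inductions along the given well-orders, for properties arithmetical in the clause set and the constructed system. They are available in $\mathsf W$.

For the second statement, $\mathsf W$ contains $\mathsf V$ by (F1) and (F2). So $\mathsf W$ proves that the ground instances of $N$ are satisfiable, and then $\mathrm{Con}(N)$ by Herbrand's theorem. Apply (F3). ∎

Call a theory *Dedekind-infinite* if it proves that some definable function is injective and not surjective.

**Theorem 3 (Characterisation).** *Let $\mathcal T$ be a consistent, r.e., Dedekind-infinite theory over a finite one-sorted signature. For superposition with selection and an LPO, the following are equivalent.*

1. *$\mathcal T$ has a finite certified conservative extension.*
2. *$\mathcal T$ follows from a finite clause set that does not contain the empty clause and is provably saturated in $\mathsf V$.*
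3. *$\mathsf V\vdash\mathrm{Con}(\tau)$ for some enumeration $\tau$ of $\mathcal T$.*

*Proof.* Condition 1 implies 2, since finite certified sets are provably saturated in $\mathsf{PA}$.

Let $N$ be as in 2, and let $\tau_0$ be any enumeration of $\mathcal T$. Let $\tau(x)$ say that $\tau_0(x)$ holds and that $N$ proves $x$. This is again an enumeration of $\mathcal T$, and $\mathsf{PA}\vdash\mathrm{Con}(N)\to\mathrm{Con}(\tau)$. Lemma 7 gives 3.

Assume 3. By $\Sigma_1$-completeness, $\mathsf{PA}$ verifies that the axioms enumerated by $\tau$ prove Dedekind-infinity. It therefore proves that they imply every sentence "there are at least $n$ elements". Hence $\mathsf V\vdash\mathrm{Inf}(\tau)$, and Theorem 2 gives 1. ∎

### 5.2 Natural numbers and datatypes

**Corollary 1.** *$\mathsf{PA}$ has a finite certified conservative extension. After merging its sorts into one, so does every theory of finitely many free datatypes, including the natural numbers, with finitely many structurally recursive definitions and the full induction schemes.*

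*Proof.* Since $\varepsilon_0<\Lambda$, Gentzen's theorem gives $\mathsf V\vdash\mathrm{Con}(\mathsf{PA})$. Coding constructor terms by numbers interprets each of the other theories in $\mathsf{PA}$, and $\mathsf{PA}$ verifies the interpretation. Apply Theorem 3. ∎

The same argument covers $\mathsf{ATR}_0$, whose ordinal $\Gamma_0$ lies below $\Lambda$.

**Corollary 2.** *If $\mathsf{ZFC}$ is consistent, it has a finite saturated conservative extension. No consistent finite extension of $\mathsf{ZFC}$ is certified for any LPO. The latter also holds for every other theory that interprets $\mathsf V$.*

*Proof.* The first claim is Theorem 2. If a consistent finite certified set $N$ interpreted $\mathsf V$, then by Lemma 7 it would interpret $\mathsf{PA}+\mathrm{Con}(N)$. This contradicts the second incompleteness theorem [14]. ∎

### 5.3 Length of refutations

Omitting inferences among saturated axioms preserves completeness, but it can lose short proofs.

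Let $N$ be finite and certified. Consider the sets $G$ of ground clauses over its signature such that $G$, together with some ground instances of $N$, forms an unsatisfiable set of at most $k$ symbols. Let $\mathrm{cost}_N(k)$ be the least $m$ such that, for each such $G$, the set $N\cup G$ has a supported refutation with at most $m$ inferences.

**Theorem 4 (Cost of support).**

1. *For every finite certified $N$, the function $\mathrm{cost}_N$ is bounded by a provably total computable function of $\mathsf V$.*
2. *For every provably total computable function $\gamma$ of $\mathsf V$, there are a finite satisfiable certified $N$ and a constant $c$ such that $\mathrm{cost}_N(c(n+1)^2)\ge\gamma(n)$ for all $n$.*

*Proof.* By Lemma 7, the argument of Section 2 for the existence of supported refutations can be carried out in $\mathsf W$. The totality of $\mathrm{cost}_N$ is a $\Pi^0_2$ statement, so (F3) gives claim 1.

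For claim 2, take a deterministic counter machine that runs for at least $\gamma(n)$ steps on input $n$, and that $\mathsf V$ proves to halt on every input. Choose $\Omega_0$ so that this proof is available through Lemma 4. Represent configurations by terms of sort $\delta$. The transitions are then the instances of finitely many pairs $(u,u')$ of constructor terms. Let $\mathsf{init}(x)$ and $\mathsf{fin}(\bar z)$ be the constructor terms describing initial and halting configurations. Extend $N_0$ by the following definitions, with $\mathsf{Nat}<\mathsf{Run}<\mathsf{Halt}$ at the top of the precedence:
$$
\begin{gathered}
\mathsf{Nat}(0),\qquad\mathsf{Nat}(\mathsf s(x))\vee\neg\mathsf{Nat}(x),\\
\mathsf{Run}(0,x,\mathsf{init}(x)),\qquad\mathsf{Run}(\mathsf s(y),x,u')\vee\neg\mathsf{Run}(y,x,u),\\
\mathsf{Halt}(x)\vee\neg\mathsf{Run}(y,x,\mathsf{fin}(\bar z)).
\end{gathered}
$$
This script is certified by Lemma 1. Its theory proves $\mathsf{Nat}(x)\to\mathsf{Halt}(x)$, by the halting proof and induction along the computation. Theorem 1 gives a certified script $N$ that entails this clause. It has standard models, so it is satisfiable.

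Let $G=\{\neg\mathsf{Halt}(\mathsf s^n(0))\}$. A fixed finite set of instances of $N$ entails $\mathsf{Nat}(x)\to\mathsf{Halt}(x)$ with $x$ read as a constant. Substitute $\mathsf s^n(0)$ for $x$, and add the $n+1$ instances that give $\mathsf{Nat}(\mathsf s^n(0))$. Together with $G$ this is an unsatisfiable set of $O((n+1)^2)$ symbols.

On the other hand, a negative unit clause with predicate $\mathsf{Halt}$ or $\mathsf{Run}$ can only be resolved with one of the displayed definitions. The result is another such unit or the empty clause. Every supported refutation therefore contains a chain of these resolutions from the goal to the empty clause. Grounding the chain gives a halting computation on input $n$, read backwards, with one inference for each step. The machine is deterministic, so the chain has at least $\gamma(n)$ inferences. ∎

In particular, there is a single certified set whose cost is bounded by no provably total computable function of $\mathsf{PA}$, or even of $\mathsf{ATR}_0$.

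## 6 Conclusion

Reflection can make an axiom scheme saturated as well as finite. We showed this for every consistent r.e. theory over a finite one-sorted signature without finite models, using ordinary superposition with an LPO and built-in equality. On the resulting axioms, the set-of-support strategy proves exactly the theorems of the original theory.

For Dedekind-infinite theories, saturation can be certified exactly when transfinite induction below the small Veblen ordinal proves some enumeration consistent. Full induction over numbers and datatypes lies within this bound, and set theory lies beyond it. The same ordinal governs the worst-case growth of supported refutations, so saturation alone does not guarantee efficient proof search.

It remains open how small a certified axiomatisation of $\mathsf{PA}$ can be, and whether one exists whose supported refutations of arithmetical goals are not much longer than ordinary proofs by induction.
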